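# Partial Source Identifiability of Nonnegative Least-Correlated Component Analysis under a Relative Scattering Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonnegative least-correlated component analysis ($n$LCA) is known to identify nonnegative sources that have pure-source samples or, more generally, are sufficiently scattered. Both conditions fail as soon as one source is positive everywhere. In this paper, the sources are divided into $k$ targets and $m$ background sources, where the latter may be dense, dependent, and unidentifiable. In the noise-free model, every global optimum of $n$LCA is proven to return all the targets exactly, provided that they remain sufficiently scattered while the background moves through more than the fraction $m/(m+1)$ of its symmetric range. The known theorem is the case $m=0$. For every $m\ge1$, no smaller fraction works for all $k$. A second threshold is obtained for independent and identically distributed samples in which the targets are independent of one another and of a nondegenerate background. Recovery is almost surely exact for all large sample sizes if each target vanishes with positive probability and has peak-to-average ratio above $\lceil m/2\rceil+1$. This ratio is optimal for $m\ge1$ and $k\ge2$.

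**Index Terms**—Nonnegative blind source separation, volume maximization, partial identifiability, sufficiently scattered condition, dependent sources.

## 1 INTRODUCTION

Nonnegative blind source separation seeks nonnegative signals from unknown linear mixtures of them. In imaging, only some of these signals may be of interest. Fluorescent markers, for instance, are often recorded on top of tissue autofluorescence that is present in every pixel. One would like to extract the markers exactly even if the components of the autofluorescence cannot be told apart.

Wang, Chi, Chan, and Wang [1] introduced $n$LCA, which maximizes the volume spanned by nonnegative demixed signals. Their identifiability theorem [1, Theorem 2] states that the optimum returns the true sources if each source has a pure-source sample, that is, a sample in which it alone is active. Later work replaced pure-source samples by the sufficiently scattered condition (SSC) [2]. The SSC identifies the minimum-volume enclosing simplex [3], [4]. Fu, Huang, and Sidiropoulos [5] proved that it also suffices for a criterion equivalent to $n$LCA with normalized observations, and theirs is the closest result to the present one. Recent developments include a dual-simplex formulation [6], robustness to noise [7], and maximum-volume factorization [8]. Conditions based on the facets of the data were given in [9].

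These results identify all the sources at once. The SSC, in particular, requires zeros in every source, so one dense source voids the guarantee for the others too. Gillis and Rajkó [10] studied partial identifiability of nonnegative matrix factorization without a volume criterion. Their basic condition involves zero patterns of both factors, and hence of the mixing matrix. To our knowledge, no partial identifiability theorem has been available for volume maximization.

In this paper, we prove that $n$LCA, run without modification, can identify $k$ target sources although the remaining $m$ sources are not identifiable. Theorem 1 does so under a relative scattering condition. This condition asks for no zeros in the background sources, and it reduces to the SSC when $m=0$. Theorem 2 treats targets that can be switched off individually and have sufficient contrast; it reduces to the theorem of [1] when $m=0$. Theorem 3 transfers this to random samples whose distribution has the null sets of a product distribution. All the results concern noise-free data and global or nearly global optima. We make no claim that the iterative algorithm of [1] reaches such an optimum.

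Section 2 gives the model. Section 3 presents the relative scattering theorem and the optimality of its constant. Section 4 establishes the peak-to-average threshold. Section 5 gives an example in which the targets are identified but the optimum is not unique, and Section 6 concludes.

## 2 PROBLEM FORMULATION

The following notation is used throughout.

| | |
|---|---|
| $\mathbf 1$, $\mathbf e_i$ | All-one vector and $i$th unit vector, of the dimension required |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean norm and $\ell_1$ norm |
| $\succeq$ | Componentwise inequality |
| conv, cone | Convex hull and conic hull |

Consider the mixing system

$$\mathbf x[n]=\mathbf A\mathbf s[n],\qquad \mathbf s[n]=(\mathbf u[n],\mathbf v[n])\in\mathbb R^k\times\mathbb R^m,\qquad n=1,\dots,L, \tag{1}$$

with $k\ge1$, $m\ge0$, and $N=k+m$. The entries of $\mathbf u$ are the *targets*, and those of $\mathbf v$ are the *background sources*. This division serves only the analysis and need not be known. Let $\mathcal K=\operatorname{cone}\{\mathbf s[1],\dots,\mathbf s[L]\}$. We assume the following:

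- ($\mathcal A1$) $\mathcal K\subseteq\mathbb R_+^N$.
- ($\mathcal A2$) $\mathbf A\in\mathbb R^{N\times N}$ is invertible and $\mathbf A\mathbf 1=\mathbf 1$.
- ($\mathcal A3$) $\mathbf 1$ is an interior point of $\mathcal K$.

Suppose that the sources are linearly independent and the mixing matrix is nonnegative with full column rank. Then ($\mathcal A2$) and ($\mathcal A3$) can always be arranged: keep $N$ independent observations and divide each by its sample mean, as in [1]. This *normalization* rescales every source to unit mean. It gives ($\mathcal A2$) and makes $\mathbf 1$ the average of the samples, which is interior to $\mathcal K$.

The $n$LCA problem is

$$\max_{\mathbf W}\ |\det\mathbf W|\quad\text{s.t.}\quad \mathbf W\mathbf 1=\mathbf 1,\quad \mathbf W\mathbf x[n]\succeq\mathbf 0\ \ \forall n. \tag{2}$$

With $\mathbf B=\mathbf W\mathbf A$, it is equivalent to

$$\max\ |\det\mathbf B|\quad\text{s.t. every row of }\mathbf B\text{ lies in }\mathcal P, \tag{3}$$

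$$\mathcal P=\{\mathbf b\mid \mathbf 1^T\mathbf b=1,\ \ \mathbf b^T\mathbf s\ge0\ \ \forall\mathbf s\in\mathcal K\}.$$

The set $\mathcal P$ contains $\mathbf e_1,\dots,\mathbf e_N$. By ($\mathcal A3$), it is compact, and every nonzero vector of the dual cone of $\mathcal K$ is a positive multiple of a point of $\mathcal P$. Hence

$$\mathbf s\in\mathcal K\iff \mathbf b^T\mathbf s\ge0\quad\forall\mathbf b\in\mathcal P. \tag{4}$$

We say that $\mathbf B$ *recovers the targets* if $\mathbf e_1,\dots,\mathbf e_k$ are among its rows. Each target then appears exactly as an output.

Write $\mathbf b=(\mathbf p,\mathbf q)\in\mathbb R^k\times\mathbb R^m$, and put

$$V=\max\{|\det(\mathbf q_1,\dots,\mathbf q_m)|\ \mid\ (\mathbf p_j,\mathbf q_j)\in\mathcal P\}\ge1, \tag{5}$$

with $V=1$ if $m=0$. Then $V$ is the largest objective value in (3) among matrices that recover the targets. These definitions and facts apply equally to any closed convex cone $\mathcal K$ satisfying ($\mathcal A1$) and ($\mathcal A3$).

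## 3 PARTIAL SOURCE IDENTIFIABILITY OF THE $n$LCA

The first part of the SSC asks that $\|\mathbf b\|\le1$ on $\mathcal P$ [5]. By (4), this says that $\mathcal K$ contains the unit ball centered at $\mathbf 1$. We require this ball in the target coordinates only. In the other coordinates we use whatever range the background happens to have, namely its *symmetric range*

$$\mathcal G=\{\mathbf g\in\mathbb R^m\mid (\mathbf 1,\mathbf 1+\mathbf g)\in\mathcal K\ \text{ and }\ (\mathbf 1,\mathbf 1-\mathbf g)\in\mathcal K\}.$$

The *relative scattering condition* with parameter $\zeta\in[0,1]$ has two parts:

- ($\mathcal B1$) For some $\mathbf T\in\mathbb R^{m\times k}$,
$$(\mathbf 1+\mathbf f,\ \mathbf 1+\mathbf T\mathbf f+\zeta\mathbf g)\in\mathcal K\qquad\text{whenever }\|\mathbf f\|\le1\text{ and }\mathbf g\in\mathcal G.$$
- ($\mathcal B2$) Every orthogonal $k\times k$ matrix $\mathbf Q$ with $\mathbf Q\mathbf 1=\mathbf 1$ and $\mathbf Q\mathbf u[n]\succeq\mathbf 0$ for all $n$ is a permutation matrix.

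The matrix $\mathbf T$ allows the background to vary with the targets; $\mathbf T=\mathbf 0$ is the basic case. Condition ($\mathcal B2$) involves the targets alone. It follows from the second part of the SSC for the targets, in the form of either [3] or [5].

### 3.1 The Identifiability Theorem

We measure the background content of a row $(\mathbf p,\mathbf q)$ by

$$\beta(\mathbf q)=\max_{\mathbf g\in\mathcal G}\mathbf g^T\mathbf q,$$

with $\beta=0$ if $m=0$. Two lemmas are needed.

**Lemma 1.** *Suppose that ($\mathcal A1$) and ($\mathcal A3$) hold. Then $\beta$ is a norm, $\beta(\mathbf q)\le1$ for all $(\mathbf p,\mathbf q)\in\mathcal P$, and*

$$|\det(\mathbf q_1,\dots,\mathbf q_m)|\le V\prod_{j=1}^m\beta(\mathbf q_j)\qquad\forall\,\mathbf q_1,\dots,\mathbf q_m\in\mathbb R^m. \tag{6}$$

*Moreover, ($\mathcal B1$) holds with a given $\mathbf T$ if and only if*

$$\|\mathbf p+\mathbf T^T\mathbf q\|+\zeta\beta(\mathbf q)\le1\qquad\forall(\mathbf p,\mathbf q)\in\mathcal P. \tag{7}$$

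**Lemma 2.** *Let $m/(m+1)<\zeta\le1$ and $\delta=(m+1)\zeta-m$. For $\beta_1,\dots,\beta_N\in[0,1]$, let*

$$\Phi=\sum_{R\subseteq\{1,\dots,N\},\ |R|=k}\ \ \prod_{j\in R}(1-\zeta\beta_j)\prod_{j\notin R}\beta_j .$$

*Then $\Phi\le1$. If $\Phi\ge1-\epsilon$ with $0\le\epsilon\le\delta/4$, then some $k$ of the $\beta_j$ have sum at most $2\epsilon/\delta$.*

The proofs are given in Appendices A and B, respectively.

**Theorem 1 (Partial source identifiability).** *Suppose that ($\mathcal A1$)–($\mathcal A3$) hold and that ($\mathcal B1$) holds with*

$$\zeta>\frac{m}{m+1}.$$

*Let $\delta=(m+1)\zeta-m$. Then:*

1. *The optimal value of (3) is $V$.*
2. *If $\mathbf B$ is feasible and $|\det\mathbf B|\ge(1-\epsilon)V$ with $0\le\epsilon\le\delta/4$, then some $k$ rows of $\mathbf B$ have total background content at most $2\epsilon/\delta$.*
3. *Every optimal solution recovers the targets if and only if ($\mathcal B2$) holds.*

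**Proof.** Let $\mathbf B$ be feasible, with rows $(\mathbf p_j,\mathbf q_j)$, and set $\beta_j=\beta(\mathbf q_j)\in[0,1]$. Replacing every $\mathbf p_j$ by $\mathbf p_j+\mathbf T^T\mathbf q_j$ is a column operation that preserves the determinant. By (7), the new vector has norm at most $1-\zeta\beta_j$.

Apply the Laplace expansion along the first $k$ columns. Bound each $k\times k$ minor by Hadamard's inequality, and its complementary minor by (6). This gives

$$|\det\mathbf B|\le V\,\Phi(\beta_1,\dots,\beta_N). \tag{8}$$

Since the value $V$ is attained, parts 1 and 2 follow from Lemma 2.

Now let $\mathbf B$ be optimal. By part 2 with $\epsilon=0$, some $k$ rows have $\mathbf q_j=\mathbf 0$. Let $\mathbf Q$ be the $k\times k$ matrix of their target parts. After a reordering of its rows, $\mathbf B$ is block triangular, so

$$V=|\det\mathbf B|\le|\det\mathbf Q|\,V.$$

The rows of $\mathbf Q$ have norm at most one by (7). Equality therefore holds in Hadamard's inequality, and $\mathbf Q$ is orthogonal. Feasibility gives $\mathbf Q\mathbf 1=\mathbf 1$ and $\mathbf Q\mathbf u[n]\succeq\mathbf 0$. Under ($\mathcal B2$), $\mathbf Q$ is a permutation matrix, so $\mathbf B$ recovers the targets.

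Conversely, let $\mathbf Q$ violate ($\mathcal B2$). Append to $(\mathbf Q,\mathbf 0)$ a set of $m$ rows attaining (5). The resulting matrix is feasible and has value $V$, so it is optimal. Its last $m$ rows have nonzero background parts and $\mathbf Q$ is not a permutation matrix, so it does not recover the targets. □

For $m=0$, this is the SSC theorem with its proof by Hadamard's inequality [3], [5], and it contains [1, Theorem 2]. For $m\ge1$, the unknown background volume $V$ is never estimated: it cancels against the value of the best matrix that recovers the targets.

Condition ($\mathcal B1$) can be verified by examining the background and the targets separately.

**Corollary 1.** *Suppose that ($\mathcal A1$)–($\mathcal A3$) and ($\mathcal B2$) hold, and that*

1. *every $\mathbf v[n]$ is a nonnegative combination of background vectors of samples in which all the targets vanish;*
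2. *for some $\lambda>m+1$, we have $(\lambda(\mathbf 1+\mathbf f),\mathbf 1)\in\mathcal K$ whenever $\|\mathbf f\|\le1$.*

*Then every optimal solution recovers the targets.*

**Proof.** If $\mathbf g\in\mathcal G$, then $\mathbf 1+\mathbf g\in\operatorname{cone}\{\mathbf v[n]\}$, so $(\mathbf 0,\mathbf 1+\mathbf g)\in\mathcal K$. Combine this point and $(\lambda(\mathbf 1+\mathbf f),\mathbf 1)$ with weights $1-1/\lambda$ and $1/\lambda$. This gives ($\mathcal B1$) with $\mathbf T=\mathbf 0$ and $\zeta=1-1/\lambda>m/(m+1)$. □

### 3.2 Optimality of the Constant $m/(m+1)$

**Proposition 1.** *Let $m\ge1$ and $0\le\zeta<m/(m+1)$. For every sufficiently large $k$, there are sources satisfying ($\mathcal A1$), ($\mathcal A3$), ($\mathcal B1$), and ($\mathcal B2$) for which no optimal solution of (3) recovers the targets.*

**Proof.** Choose $c$ with $1/(m+1)<c<1-\zeta$. Let $\mathbf z\in\mathbb R^k$ have first entry $c$, equal remaining entries, and sum $(m-1)/(m+1)$. For large $k$, we have $\|\mathbf z\|<1-\zeta$. Define

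$$\mathbf b_0=\Big(-\mathbf z,\ \frac{2}{m+1}\mathbf 1\Big),\qquad \mathbf b_j=2\mathbf e_{k+j}-\mathbf b_0,\quad j=1,\dots,m,$$

and $\mathcal P=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_k,\mathbf b_0,\dots,\mathbf b_m\}$. This polytope lies in the hyperplane $\mathbf 1^T\mathbf b=1$ and contains all $N$ unit vectors. Take as samples finitely many generators of the dual cone of $\operatorname{cone}\mathcal P$. Then ($\mathcal A1$) and ($\mathcal A3$) hold, and the set of feasible rows is exactly $\mathcal P$.

The convex function $\|\mathbf p\|+\zeta\beta(\mathbf q)$ equals one at $\mathbf e_1,\dots,\mathbf e_k$ and is below one at each $\mathbf b_j$. Thus (7) holds with $\mathbf T=\mathbf 0$. The only points of $\mathcal P$ with $\|\mathbf p\|=1$ are $\mathbf e_1,\dots,\mathbf e_k$, so ($\mathcal B2$) holds too.

A direct computation gives

$$\mathbf b_1+\dots+\mathbf b_m-\mathbf b_0=((m+1)\mathbf z,\ \mathbf 0). \tag{9}$$

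Hence any $m$ of the background parts of $\mathbf b_0,\dots,\mathbf b_m$ have the same absolute determinant, which equals $V$ by multilinearity. By (9), the matrix with rows $\mathbf e_2,\dots,\mathbf e_k,\mathbf b_0,\dots,\mathbf b_m$ has absolute determinant $(m+1)cV>V$. □

## 4 A PEAK-TO-AVERAGE THRESHOLD

Throughout this section, $h=\lceil m/2\rceil$. We first treat a fixed cone and then random samples.

### 4.1 Case of a Fixed Cone

Consider the following conditions:

- ($\mathcal C1$) If $\mathbf s\in\mathcal K$ and $i\le k$, then $\mathbf s-s_i\mathbf e_i\in\mathcal K$.
- ($\mathcal C2$) $(\lambda\mathbf 1,\mathbf 1)\in\mathcal K$ for some $\lambda>h+1$.

The first says that a target can be switched off without leaving the cone. For $m=0$, the two conditions are equivalent, under ($\mathcal A1$) and ($\mathcal A3$), to $\mathcal K=\mathbb R^N_+$. For finite data, this is the pure-source sample assumption. For $m\ge1$, they allow background in every sample.

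**Theorem 2.** *Let $\mathcal K$ be a closed convex cone satisfying ($\mathcal A1$), ($\mathcal A3$), ($\mathcal C1$), and ($\mathcal C2$). Then every optimal solution of (3) recovers the targets.*

**Proof.** Let $\mathcal P^-=\{(\mathbf p,\mathbf q)\in\mathcal P\mid\mathbf p\preceq\mathbf 0\}$ and $\mathcal E=\{\mathbf e_1,\dots,\mathbf e_k\}\cup\mathcal P^-$. By ($\mathcal C1$), setting the positive target entries of a point of $\mathcal P$ to zero leaves a vector of the dual cone. Therefore $\mathcal P=\operatorname{conv}\mathcal E$.

For $(\mathbf p,\mathbf q)\in\mathcal P^-$, put $\sigma=\mathbf 1^T\mathbf q=1+\|\mathbf p\|_1$. Condition ($\mathcal C2$) gives $\lambda\|\mathbf p\|_1\le\sigma$, and hence

$$\|\mathbf p\|_1\le\frac{\sigma}{\lambda}\le\frac1{\lambda-1}. \tag{10}$$

Let $\mathbf B$ be nonsingular with rows in $\mathcal E$, and suppose that it misses $t\ge1$ of $\mathbf e_1,\dots,\mathbf e_k$. We show that $|\det\mathbf B|<V$. Expanding along the $k-t$ target rows that are present leaves a matrix of order $t+m$ with rows $(\mathbf p_j',\mathbf q_j)$. By (10),

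$$\mathbf p_j'\in-\frac{\sigma_j}{\lambda}\operatorname{conv}\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_t\}.$$

Keep the $\mathbf q_j$ fixed. The determinant is affine in each $\mathbf p'_j$, so for an upper bound we may put each $\mathbf p'_j$ at a vertex of its simplex. This partitions the rows into $t+1$ classes, according to the vertex chosen.

Associate with each class the column vector that has entries $-\sigma_j/\lambda$ on the class and zeros elsewhere. The first $t$ columns of the matrix are $t$ of these $t+1$ vectors. All $t+1$ add up to $-1/\lambda$ times the sum of the last $m$ columns. Thus the absolute determinant does not depend on which class is omitted, and we omit a largest one.

If some class is empty, the determinant is zero. Otherwise, a retained class and the omitted class together have at most $(t+m)-(t-1)=m+1$ rows. Each retained class therefore has at most $h$ rows. A nonzero term of the Laplace expansion along the first $t$ columns takes one row from each retained class. By (5) and (10),

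$$|\det\mathbf B|\le\Big(\frac{h}{\lambda-1}\Big)^{t}V<V. \tag{11}$$

Finally, let $\mathbf B$ be any optimal solution. Write each row as a convex combination, with positive weights, of points of $\mathcal E$. By multilinearity, every matrix formed by selecting one of these points for each row is optimal. By (11), each such matrix recovers the targets. If some $\mathbf e_i$ with $i\le k$ were not a row of $\mathbf B$, we could select a point other than $\mathbf e_i$ for every row, a contradiction. □

### 4.2 Case of Random Samples

Let $\mathbf s[1],\mathbf s[2],\dots$ be independent copies of a nonnegative random vector $(\mathbf u,\mathbf v)$ with finite mean, such that:

- ($\mathcal D1$) Its distribution has the same null sets as the product of the distributions of $u_1,\dots,u_k$, and $\mathbf v$. Moreover, $\mathbf v$ is not concentrated on a proper linear subspace.
- ($\mathcal D2$) For each $i$, $\Pr(u_i=0)>0$ and $\Pr(u_i>(h+1)\mathrm E u_i)>0$.

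The first requirement holds if $u_1,\dots,u_k,\mathbf v$ are independent, but it also permits strong correlations. The entries of $\mathbf v$ may depend on one another in any nondegenerate way. Replacing independence by a product support is an idea from bounded component analysis [11]. Condition ($\mathcal D2$) holds, for example, if $0<\Pr(u_i>0)<1/(h+1)$. With two background sources, it thus suffices that each target be active with positive probability less than one half.

**Theorem 3.** *Suppose that ($\mathcal D1$) and ($\mathcal D2$) hold, that $\mathbf A$ is nonnegative and invertible, and that the observations are normalized. Almost surely, for all sufficiently large $L$, every optimal solution of (2) returns each target exactly, up to a positive scale factor.*

**Proof.** Rescale the sources so that $\mathrm E\mathbf s=\mathbf 1$. Let $\mathcal S$ be the support of $\mathbf s$, which is a product set by ($\mathcal D1$). Let $\mathcal K$ be its closed conic hull, and define $\mathcal P$ from $\mathcal K$.

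The set $\mathcal S$ spans $\mathbb R^N$. Hence every nonzero vector $\mathbf b$ of the dual cone has $\mathbf b^T\mathbf 1=\mathrm E\,\mathbf b^T\mathbf s>0$, which gives ($\mathcal A3$). The product structure and ($\mathcal D2$) give ($\mathcal C1$) and ($\mathcal C2$). So Theorem 2 applies to $\mathcal K$.

Let $\boldsymbol\mu_L$ be the mean of the first $L$ samples, and $\mathcal K_L$ their cone. The normalized problem amounts to maximizing $|\det\mathbf B|$ with rows in

$$\mathcal P_L=\{\mathbf b\mid\mathbf b^T\boldsymbol\mu_L=1,\ \ \mathbf b^T\mathbf s\ge0\ \ \forall \mathbf s\in\mathcal K_L\}.$$

Almost surely, $\boldsymbol\mu_L\to\mathbf 1$, the samples form a dense subset of $\mathcal S$, and for each $i\le k$ those with $s_i=0$ are dense in $\mathcal S\cap\{s_i=0\}$. Fix such an outcome.

We use the following fact twice. If increasing convex sets have a union that is dense in a convex set $\mathcal F$, then they eventually contain a fixed neighborhood of any given interior point of $\mathcal F$. To see this, approximate the vertices of a small simplex around the point. In particular, $\mathcal K_L$ eventually contains a fixed ball around $\mathbf 1$, so the $\mathcal P_L$ are eventually uniformly bounded.

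Suppose that, for some $i\le k$ and infinitely many $L$, an optimal $\mathbf B_L$ has no row proportional to $\mathbf e_i$. Pass to a subsequence with $\mathbf B_L\to\mathbf B$. The rows of $\mathbf B$ lie in $\mathcal P$. Each $\mathbf b\in\mathcal P$ is the limit of $\mathbf b/(\mathbf b^T\boldsymbol\mu_L)\in\mathcal P_L$, so $\mathbf B$ is optimal for $\mathcal P$. By Theorem 2, one of its rows, say row $j$, is $\mathbf e_i$.

Let $\mathbf c$ be column $j$ of $\mathbf B^{-1}$. Replacing row $j$ by $\mathbf b$ multiplies the determinant by $\mathbf c^T\mathbf b$. Hence $c_i=1$, and Theorem 2 implies

$$\mathbf c^T\mathbf b<1\qquad\forall\,\mathbf b\in\mathcal P\setminus\{\mathbf e_i\}. \tag{12}$$

Put $\mathbf d=\mathbf 1-\mathbf c$, $\mathcal H=\{\mathbf s\mid s_i=0\}$, and $\mathcal F=\mathcal K\cap\mathcal H$. Let $\mathbf b\in\mathcal H$ be nonzero and nonnegative on $\mathcal F$. By ($\mathcal C1$), it is nonnegative on $\mathcal K$, so (12) gives $\mathbf b^T\mathbf d>0$. Thus $\mathbf d$ is interior to $\mathcal F$ relative to $\mathcal H$. Also, $\mathcal F$ is the closed conic hull of $\mathcal S\cap\mathcal H$, as one sees by setting coordinate $i$ to zero. By the fact above, $\mathcal K_L$ eventually contains a fixed neighborhood of $\mathbf d$ in $\mathcal H$.

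Let $\mathbf b_L$ be row $j$ of $\mathbf B_L$, and $\mathbf c_L\to\mathbf c$ column $j$ of $\mathbf B_L^{-1}$. Set $\gamma_L=c_{L,i}/\mu_{L,i}$. Then $\gamma_L\to1$, and $\gamma_L\le1$ because $\mathbf B_L$ is optimal and $\mathbf e_i/\mu_{L,i}\in\mathcal P_L$. The vector $\mathbf d_L=\gamma_L\boldsymbol\mu_L-\mathbf c_L$ lies in $\mathcal H$, tends to $\mathbf d$, and satisfies

$$\mathbf b_L^T\mathbf d_L=\gamma_L-1\le0.$$

For large $L$, however, $\mathbf b_L$ is nonnegative on a neighborhood of $\mathbf d_L$ in $\mathcal H$. It must therefore vanish on $\mathcal H$, so it is proportional to $\mathbf e_i$. This is a contradiction. □

The theorem gives exact recovery at a finite sample size, but no bound on that size. The threshold in Theorems 2 and 3 cannot be lowered.

**Proposition 2.** *Let $m\ge1$, $k\ge2$, and $1<\lambda<h+1$. There is a finitely supported nonnegative distribution with unit means, independent $u_1,\dots,u_k,\mathbf v$, and $u_i\in\{0,\lambda\}$, with the following properties. The cone of its support satisfies ($\mathcal A3$) and ($\mathcal C1$) and contains $(\lambda\mathbf 1,\mathbf 1)$, but no optimal solution of (3) recovers the targets. Almost surely, the same failure occurs with normalized observations for all large $L$.*

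The proof is given in Appendix C.

## 5 AN EXAMPLE

Let $k\ge5$, $m=3$, and $\Lambda>2(k+\sqrt k)$. Choose independent vectors $\mathbf a,\mathbf a'\in\mathbb R^3$ that are orthogonal to $\mathbf 1$ and have entries in $(-1,1)$. Let the samples be all the pairs in $\mathcal U\times\mathcal V$, where

$$\mathcal U=\{\mathbf 0\}\cup\{\Lambda(\mathbf e_i+\mathbf e_j)\mid i<j\},\qquad \mathcal V=\{\mathbf 1\pm\mathbf a,\ \mathbf 1\pm\mathbf a'\},$$

and let $\mathbf A$ satisfy ($\mathcal A2$). Assumptions ($\mathcal A1$) and ($\mathcal A3$) hold. No target is ever active without another, and all three background sources are positive everywhere. In particular, the SSC fails.

The dual cone of $\operatorname{cone}\mathcal U$ is generated by the $\mathbf e_i$ and the vectors $(\mathbf 1-2\mathbf e_i)/(k-2)$. The latter have unit sum and norm $\sqrt k/(k-2)<1$. This gives ($\mathcal B2$), and it shows that $\mathbf 1+\mathbf f\in\operatorname{cone}\mathcal U$ for $\|\mathbf f\|\le1$. With $\lambda=2\Lambda/(k+\sqrt k)>4$, we get $\lambda(\mathbf 1+\mathbf f)\in\operatorname{conv}\mathcal U$. By Corollary 1, every optimum recovers all $k$ targets.

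Nevertheless, the optimum is not unique up to row order. The symmetric orthogonal matrix $\mathbf R=\frac23\mathbf 1\mathbf 1^T-\mathbf I$ preserves $\mathcal V$ and $\mathbf 1$, so $(\mathbf p,\mathbf q)\mapsto(\mathbf p,\mathbf R\mathbf q)$ maps optima to optima. If the optimum were unique, $\mathbf R$ would permute the background parts of its three remaining rows, which form a basis. This is impossible because $\operatorname{tr}\mathbf R=-1$. Consequently, no theorem asserting full identifiability by (2) applies to these data, however the background sources are redefined.

## 6 CONCLUSIONS

We have shown that volume maximization can identify some sources exactly while others remain unidentifiable. In the noise-free model, relative scattering with $\zeta>m/(m+1)$ suffices. This extends the pure-source and sufficiently scattered theorems to $m$ background sources, with the best constant valid for all $k$. For targets that can be switched off individually, the sharp contrast threshold is $\lceil m/2\rceil+1$ when $m\ge1$ and $k\ge2$. Explicit sample-size bounds, noisy observations, and efficient computation under these conditions remain open.

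## APPENDIX A

## PROOF OF LEMMA 1

By (4),

$$\mathcal G=\{\mathbf g\mid|\mathbf g^T\mathbf q|\le1\ \ \forall(\mathbf p,\mathbf q)\in\mathcal P\}.$$

This is the polar of $\mathcal Q=\operatorname{conv}\{\pm\mathbf q\mid(\mathbf p,\mathbf q)\in\mathcal P\}$. The set $\mathcal Q$ is compact, convex, and symmetric, and it contains the unit vectors of $\mathbb R^m$. By the bipolar theorem, $\beta$ is the norm with unit ball $\mathcal Q$. By multilinearity, any $m$ points of $\mathcal Q$ have absolute determinant at most $V$, and (6) follows by homogeneity.

Again by (4), ($\mathcal B1$) says that

$$1+\mathbf f^T(\mathbf p+\mathbf T^T\mathbf q)+\zeta\,\mathbf g^T\mathbf q\ge0$$

for all $(\mathbf p,\mathbf q)\in\mathcal P$, $\|\mathbf f\|\le1$, and $\mathbf g\in\mathcal G$. Minimizing over $\mathbf f$ and $\mathbf g$ gives (7). □

## APPENDIX B

## PROOF OF LEMMA 2

Let $Z_1,\dots,Z_N$ be independent Bernoulli variables with means $\beta_j$, and let $\nu=\sum_jZ_j$. Since $\Phi$ is affine in each variable, $\Phi(\beta_1,\dots,\beta_N)=\mathrm E\,\Phi(Z_1,\dots,Z_N)$.

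The value $\Phi(Z_1,\dots,Z_N)$ is zero if $\nu<m$ and one if $\nu=m$. If $\nu=m+t$ with $t\ge1$, it equals

$$\binom{m+t}{t}(1-\zeta)^t\le\big((m+1)(1-\zeta)\big)^t=(1-\delta)^t\le1-\delta .$$

Hence $\Phi\le1-\delta\Pr(\nu\ne m)\le1$.

If $\Phi\ge1-\epsilon$, then $\Pr(\nu\ne m)\le\epsilon/\delta\le1/4$. Put $w=\sum_j\min\{\beta_j,1-\beta_j\}$. Then

$$e^{-2w}\ge\prod_j|1-2\beta_j|=|\mathrm E(-1)^\nu|\ge1-2\epsilon/\delta .$$

As $-\ln(1-x)\le2x$ on $[0,1/2]$, we obtain $w\le2\epsilon/\delta\le1/2$.

Let $R=\{j\mid\beta_j\le1/2\}$. By the union bound, $\nu=N-|R|$ with probability at least $1-w\ge1/2$. Since $\nu=m$ with probability at least $3/4$, we have $|R|=k$. Finally, $\sum_{j\in R}\beta_j\le w$. □

## APPENDIX C

## PROOF OF PROPOSITION 2

Let $\boldsymbol\omega_2,\dots,\boldsymbol\omega_{m+1}$ be the unit vectors of $\mathbb R^m$. Since $2h\le m+1$, we can define $\boldsymbol\omega_1$ by

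$$\boldsymbol\omega_1+\dots+\boldsymbol\omega_h=\boldsymbol\omega_{h+1}+\dots+\boldsymbol\omega_{2h}. \tag{13}$$

Each $\boldsymbol\omega_j$ has unit sum, and any $m$ of them have determinant $0$ or $\pm1$. The cone $\mathcal J=\{\mathbf v\mid\boldsymbol\omega_j^T\mathbf v\ge0\ \forall j\}$ lies in $\mathbb R_+^m$ and has $\mathbf 1$ in its interior.

For $0<\epsilon<1$, put $\boldsymbol\omega_j'=(1-\epsilon)\boldsymbol\omega_j+\epsilon\mathbf 1/m$. Scale a finite set of nonzero generators of $\mathcal J$ to have coordinate sum $m/\epsilon$. Let $\mathbf v$ take each of these values with a small positive probability, and otherwise take the value $\mathbf v_0$ that makes $\mathrm E\mathbf v=\mathbf 1$. As these probabilities tend to zero, $\mathbf v_0\to\mathbf 1$. We can therefore arrange that the support of $\mathbf v$ generates $\mathcal J$, and that

$$(\boldsymbol\omega_j')^T\mathbf v\ge1-\epsilon\quad\text{for all }j\text{ and all values of }\mathbf v. \tag{14}$$

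Independently, let each $u_i$ equal $\lambda$ with probability $1/\lambda$, and zero otherwise. The cone of the support has the stated properties.

Let $(\mathbf p,\mathbf q)\in\mathcal P$ and $\sigma=\mathbf 1^T\mathbf q$. Since $\mathbf u=\mathbf 0$ occurs with every value of $\mathbf v$, we have $\mathbf q\in\sigma\operatorname{conv}\{\boldsymbol\omega_j\}$ with $\sigma\ge0$. Since $(\lambda\mathbf 1,\mathbf 1)\in\mathcal K$, we have $\lambda(1-\sigma)+\sigma\ge0$. Hence

$$V\le\Big(\frac\lambda{\lambda-1}\Big)^m. \tag{15}$$

Put $\theta=(1-\epsilon)/\lambda$. Consider the matrix with rows $\mathbf e_2,\dots,\mathbf e_k$ and

$$\frac{(-\theta\mathbf e_1,\ \boldsymbol\omega'_j)}{1-\theta}\quad(j\le h),\qquad\frac{(-\theta\mathbf e_2,\ \boldsymbol\omega'_j)}{1-\theta}\quad(h<j\le m+1).$$

It is feasible by (14). By (13), as $\epsilon\to0$, its absolute determinant tends to

$$\frac{h}{\lambda-1}\Big(\frac\lambda{\lambda-1}\Big)^m.$$

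This exceeds the bound (15) because $\lambda<h+1$. So, for small $\epsilon$, no optimal solution recovers the targets.

For random samples, almost surely $\mathcal K_L=\mathcal K$ for all large $L$. Then $\mathcal P_L$ is obtained by dividing each $\mathbf b\in\mathcal P$ by $\mathbf b^T\boldsymbol\mu_L$, which tends to one uniformly. The strict gap between the two determinant values therefore persists. □
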